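\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Smooth exact penalty functions with several additional variables: the limits of the square law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For problems with $m$ constraints, the global exact penalty parameter of the smooth penalty function of Huyer and
Neumaier is proportional to the square of that of the $\ell_1$ penalty function only up to a factor $m$. We study how
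far this factor can be lowered by a fixed penalty term that is quadratic in the constraints and has $k \le m$
additional variables. For jointly convex terms the least factor is $\lceil m/k \rceil$. For the larger class of terms
whose additional variables can be eliminated by a continuous rule, the least factor is asymptotic to $m/k$ as
$m/k \to \infty$, and its exact value depends on arithmetic: given $r \ge 2$, it equals $r$ for all $m$ and $k$ with
$\lceil m/k \rceil = r$ if and only if $r$ is a prime power. Without the continuity requirement the factor can be
arbitrarily close to $1$, but for rational terms of degree $D$ it is at least of order $m/(k \log(2mD))$.
\end{abstract}

\section{Introduction}

A standard way to remove the constraints $h(x) = 0 \in \R^m$ from the problem of minimizing a function $f$ is to pass
to the nonsmooth penalty function $H_{\nu}(x) = f(x) + \nu \| h(x) \|_1$. Huyer and Neumaier \cite{HuyerNeumaier}
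discovered that one additional variable makes it possible to keep exactness while using the squares of the constraints.
The simplest function of this type is
\begin{equation} \label{HN}
  F_{\lambda}(x, \eps) = f(x) + \frac{1}{\eps} \| h(x) \|_2^2 + \lambda \eps, \quad \eps > 0.
\end{equation}
Such functions were studied further in \cite{WangMaZhou, DolgopolikI}, and a theory of exactness that allows arbitrary
spaces of additional variables was built in \cite{DolgopolikParam}.

Dolgopolik \cite{DolgopolikII} proved that \eqref{HN} and $H_{\nu}$ are exact for the same problems. By
\cite[Theorem~2]{DolgopolikII} and the norm comparison following that theorem, their exact penalty parameters
$\lambda^*$ and $\nu^*$ satisfy the \emph{square law}
\begin{equation} \label{SquareLaw}
  a (\nu^*)^2 \le \lambda^* \le b (\nu^*)^2
\end{equation}
with $a = 1/4$ and $b = m/4$. The proof eliminates $\eps$ by the rule $\eps = \| h(x) \|_2 / \sqrt{\lambda}$, which is
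continuous in $h(x)$. Each of the constants $a$ and $b$ can be changed by rescaling $\lambda$, but the ratio $b/a = m$
cannot. It measures the information lost when an estimate of $\nu^*$ is transferred to $\lambda^*$. With a separate
additional variable for each constraint the ratio drops to $1$.

Our goal is to find the least ratio that can be achieved with $k \le m$ additional variables. We consider all functions
\[
  F_{\lambda}(x, \eps) = f(x) + \langle Q(\eps) h(x), h(x) \rangle + \lambda \beta(\eps), \quad
  \eps \in E \subset \R^k,
\]
in which $Q$ and $\beta$ do not depend on the problem. As in \cite{DolgopolikII}, the estimate \eqref{SquareLaw} must
hold for all problems, convex or not. Splitting the constraints into $k$ blocks gives the ratio
$r = \lceil m/k \rceil$. We show that no jointly convex penalty term does better. If convexity is weakened to the
existence of a continuous rule for eliminating $\eps$, the same is true whenever $r$ is a prime power. For every other
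$r \ge 2$ it is false for some $m$ and $k$. For instance, for $101$ constraints and $20$ additional variables there is
a rational penalty term with a continuous rule whose ratio is smaller than $6$, and hence smaller than the ratio of
every convex term. This is an existence result: we do not estimate the size of the gain, and in general we do not
determine the exact least ratio when $r$ is not a prime power.

The block construction is the familiar variational formula for group norms (see \cite{Bach}). We are not aware of
earlier lower bounds on the ratio $b/a$ in terms of $k$. Our bounds rest on Tverberg's theorem \cite{Tverberg} and the
proof of its topological version \cite{BSS, Ozaydin, Volovikov, Sarkaria}. The improved penalty term comes from the
failure of the topological version beyond prime powers \cite{Ozaydin, MabillardWagner, Frick}, in the form obtained by
Avvakumov, Karasev and Skopenkov \cite{AKS}. These topological results are used as known. Our contribution is the
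passage between them and penalty functions, in both directions.

Section~\ref{Sect_Lower} contains the definitions and the main lower bounds, and Section~\ref{Sect_Construction} the
construction of the improved penalty term. In Section~\ref{Sect_General} we obtain slightly weaker bounds in two other
settings: for terms with shifts and nonlinear transformations that admit a continuous rule, and for rational terms
that need not admit one.

\section{Lower bounds for the square law}
\label{Sect_Lower}

Fix integers $1 \le k \le m$. For a topological space $X$, a set $A \subset X$ and mappings
$f \colon X \to \R \cup \{ +\infty \}$ and $h \colon X \to \R^m$, consider the problem
\[
  \min f(x) \quad \text{subject to} \quad h(x) = 0, \quad x \in A. \tag{$\mathcal{P}$}
\]
It is always assumed to have a globally optimal solution and a finite optimal value $f^*$. We write
$\R_+ = [0, +\infty)$ and $\mathbf{1} = (1, \ldots, 1)$.

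\begin{definition} \label{Def_Term}
Let $0 \in E \subset \R^k$, and let $Q(\eps)$, $\eps \in E \setminus \{ 0 \}$, be symmetric positive semidefinite
$m \times m$ matrices. Let $\beta \colon E \to \R_+$ be such that $\beta(0) = 0$, and $\beta(\eps_n) \to 0$ implies
$\eps_n \to 0$. The family of functions
\[
  P_{\lambda}(u, \eps) = \langle Q(\eps) u, u \rangle + \lambda \beta(\eps), \quad
  u \in \R^m, \quad \eps \in E \setminus \{ 0 \},
\]
extended by $P_{\lambda}(0, 0) = 0$ and $P_{\lambda}(u, 0) = +\infty$ for $u \ne 0$, is called a \textit{penalty term}
with $k$ additional variables. It is called \textit{convex} if $E$ is convex and $P_{\lambda}$ is convex on
$\R^m \times E$ for all $\lambda > 0$.
\end{definition}

The corresponding penalty function is $F_{\lambda}(x, \eps) = f(x) + P_{\lambda}(h(x), \eps)$. The global exact penalty
parameters of $F_{\lambda}$ and $H_{\nu}$ are
\begin{align*}
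  \lambda^* &= \inf \{ \lambda \ge 0 \mid F_{\lambda} \ge f^* \text{ on } A \times E \}, \\
  \nu^* &= \inf \{ \nu \ge 0 \mid H_{\nu} \ge f^* \text{ on } A \},
\end{align*}
where $\inf \emptyset = +\infty$. Since $\beta(\eps) > 0$ for $\eps \ne 0$, this agrees with the definition in terms of
global minimizers (cf.\ \cite[Remark~1]{DolgopolikII}).

\begin{definition}
A penalty term \textit{obeys the square law} with constants $0 < a \le b$ if \eqref{SquareLaw} holds for every problem
($\mathcal{P}$) with $m$ constraints.
\end{definition}

We first restate this property without reference to optimization problems. The ``if'' part below is the argument of
\cite{DolgopolikII}.

\begin{lemma} \label{Lemma_Pointwise}
A penalty term obeys the square law with constants $a$ and $b$ if and only if
\begin{equation} \label{Sandwich}
  \sqrt{\lambda / b} \, \| u \|_1 \le \inf_{\eps \in E} P_{\lambda}(u, \eps) \le \sqrt{\lambda / a} \, \| u \|_1
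  \quad \forall u \in \R^m \quad \forall \lambda > 0.
\end{equation}
In this case one also has
\begin{equation} \label{Discriminant}
  4 b \beta(\eps) \langle Q(\eps) u, u \rangle \ge \| u \|_1^2 \quad
  \forall u \in \R^m \quad \forall \eps \in E \setminus \{ 0 \}.
\end{equation}
\end{lemma}

\begin{proof}
Let \eqref{Sandwich} hold. If $\lambda > b (\nu^*)^2$, then $F_{\lambda} \ge H_{\sqrt{\lambda / b}} \ge f^*$, so that
$\lambda^* \le \lambda$. If $\lambda > \lambda^*$, then
$H_{\sqrt{\lambda / a}} \ge \inf_{\eps} F_{\lambda}(\cdot, \eps) \ge f^*$ on $A$, so that $a (\nu^*)^2 \le \lambda$.
This gives \eqref{SquareLaw}.

Conversely, fix $u \ne 0$ and $\nu > 0$, and consider the problem with $X = \R$ and
\[
  A = [0, 1], \quad f(x) = - \nu \| u \|_1 x^2, \quad h(x) = x u.
\]
Here $f^* = 0$ and $\nu^* = \nu$. For $\eps \ne 0$ the function $F_{\lambda}(x, \eps)$ is affine in $x^2$ and
nonnegative at $x = 0$. Hence $F_{\lambda} \ge 0$ on $A \times E$ iff
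$\inf_{\eps} P_{\lambda}(u, \eps) \ge \nu \| u \|_1$. By \eqref{SquareLaw} this inequality is true when
$b \nu^2 < \lambda$, and false when $a \nu^2 > \lambda$. Since $\nu$ is arbitrary, \eqref{Sandwich} follows.

Finally, \eqref{Sandwich} with $\lambda = 1$ shows that the polynomial
$t^2 \langle Q(\eps) u, u \rangle - t \| u \|_1 / \sqrt{b} + \beta(\eps)$ is nonnegative for all real $t$. Its
discriminant is therefore nonpositive, which is \eqref{Discriminant}.
\end{proof}

\begin{definition} \label{Def_Continuous}
A penalty term obeys the \textit{continuous square law} with constants $a$ and $b$ if it obeys the square law with
these constants, and for all $\lambda > 0$ and $\nu > \sqrt{\lambda / a}$ there is a continuous mapping
$e \colon \R^m \to E$ such that
\begin{equation} \label{Rule}
  P_{\lambda}(u, e(u)) \le \nu \| u \|_1 \quad \forall u \in \R^m.
\end{equation}
Denote by $K(m, k)$ the infimum of $b/a$ over all continuous square laws obeyed by penalty terms with $k$ additional
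variables. Denote by $K_{\mathrm{conv}}(m, k)$ the infimum of $b/a$ over all square laws obeyed by convex terms with
$k$ additional variables.
\end{definition}

Inequality \eqref{Rule} forces $e(u) = 0$ iff $u = 0$. It says that $F_{\lambda}(x, e(h(x))) \le H_{\nu}(x)$. Thus, for
continuous $h$, every path in a sublevel set of $H_{\nu}$ lifts to a path in the corresponding sublevel set of
$F_{\lambda}$. Under either of two common assumptions such a rule exists automatically.

\begin{lemma} \label{Lemma_Automatic}
Every square law obeyed by a penalty term is continuous, provided one of the following conditions holds:
\begin{enumerate}
\item $E$ is convex, and $P_{\lambda}(u, \cdot)$ is quasiconvex for all $u \ne 0$ and $\lambda > 0$;

\item $E$ is closed, $Q$ is continuous on $E \setminus \{ 0 \}$, $\beta$ is continuous and has bounded sublevel sets,
and $P_{\lambda}(u, \cdot)$ has a unique global minimizer for all $u \ne 0$ and $\lambda > 0$.
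\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to construct $e$ on $\R^m \setminus \{ 0 \}$. Indeed, \eqref{Rule} then gives $\beta(e(u)) \to 0$ as
$u \to 0$, so that $e(0) = 0$ is a continuous extension.

In the first case, the open sets $U_{\eps} = \{ u \ne 0 \mid P_{\lambda}(u, \eps) < \nu \| u \|_1 \}$,
$\eps \in E \setminus \{ 0 \}$, cover $\R^m \setminus \{ 0 \}$ by \eqref{Sandwich}. Take a locally finite partition of
unity $\{ \rho_{\eps} \}$ subordinate to this cover, and put $e(u) = \sum_{\eps} \rho_{\eps}(u) \eps$. Quasiconvexity
yields \eqref{Rule}.

In the second case, let $e(u)$ be the minimizer, and let $u_n \to u \ne 0$. By \eqref{Sandwich} both summands of
$P_{\lambda}(u_n, e(u_n))$ are bounded. Hence the sequence $e(u_n)$ is bounded, and by \eqref{Discriminant} the numbers
$\beta(e(u_n))$ stay away from zero. So each limit point of $e(u_n)$ lies in $E \setminus \{ 0 \}$. Passing to the
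limit in $P_{\lambda}(u_n, e(u_n)) \le P_{\lambda}(u_n, e(u))$ shows that it minimizes $P_{\lambda}(u, \cdot)$, and
thus equals $e(u)$.
\end{proof}

\begin{example} \label{Example_Blocks}
Let $r = \lceil m/k \rceil$. Split $u \in \R^m$ into $k$ blocks $u_{[1]}, \ldots, u_{[k]}$ with at most $r$ coordinates
each, and put
\[
  P_{\lambda}(u, \eps) = \sum_{j = 1}^k \Big( \frac{\| u_{[j]} \|_2^2}{\eps_j} + \lambda \eps_j \Big), \quad
  E = \{ 0 \} \cup (0, +\infty)^k.
\]
This term is convex, and its infimum over $\eps$ equals $2 \sqrt{\lambda} \sum_j \| u_{[j]} \|_2$. Hence
\eqref{Sandwich} holds with $a = 1/4$ and $b = r/4$. Together with Lemma~\ref{Lemma_Automatic} this gives
$K(m, k) \le K_{\mathrm{conv}}(m, k) \le \lceil m/k \rceil$.
\end{example}

For the lower bounds we need the following Borsuk--Ulam theorem \cite{Ozaydin, Volovikov}. \textit{Let
$\Gamma = (\mathbb{Z}/p)^l$ with $p$ prime act freely and simplicially on a finite $n$-connected complex $T$. Let $W$
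be a real representation of $\Gamma$ with $\dim W \le n + 1$ and with no nonzero vector fixed by all of $\Gamma$. Then
every continuous equivariant mapping $T \to W$ has a zero.} The next lemma is what the standard proof of the
topological Tverberg theorem via joins yields (see \cite{Sarkaria, BZ}).

\begin{lemma} \label{Lemma_Coincidence}
Let $r \le \lceil m/k \rceil$ be a prime power, and let $e$ be a continuous mapping of
$\{ u \in \R^m_+ \mid \| u \|_1 \le 1 \}$ into $\R^k$. Then there are $u^1, \ldots, u^r \in \R^m_+$ with pairwise
disjoint supports such that $\sum_j \| u^j \|_1 = 1$ and $e(u^1) = \ldots = e(u^r)$.
\end{lemma}

\begin{proof}
Identify $\{ 1, \ldots, r \}$ with $\Gamma = (\mathbb{Z}/p)^l$, where $r = p^l$. Let $T$ be the set of all tuples
$(u^1, \ldots, u^r)$ of nonnegative vectors with pairwise disjoint supports and $\sum_j \| u^j \|_1 = 1$. It is the
join of $m$ copies of $\Gamma$. Hence it is $(m - 2)$-connected, and $\Gamma$ acts on it freely by translating the
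upper index. Let $W$ be the orthogonal complement of the diagonal in $(\R^k)^r$, with the same action. It has no
nonzero fixed vector, and $\dim W = (r - 1) k \le m - 1$. Therefore the projection of $(e(u^1), \ldots, e(u^r))$ onto
$W$ vanishes at some point of $T$.
\end{proof}

\begin{theorem} \label{Thrm_Lower}
Let a penalty term with $k$ additional variables obey the continuous square law with constants $a$ and $b$. Then:
\begin{enumerate}
\item $b/a \ge r$ for every prime power $r \le \lceil m/k \rceil$;

\item $b/a \ge \lceil m/k \rceil$, if $k = 1$ or the term is convex;

\item $b/a \ge m/k$, if all matrices $Q(\eps)$ are diagonal.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\lambda = 1$ and $\nu > 1 / \sqrt{a}$, and let $e$ satisfy \eqref{Rule}. Suppose that there are $\eps \in E$ and
vectors $u^1, \ldots, u^r$ with pairwise disjoint supports, not all zero, such that
\begin{equation} \label{CommonEps}
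  P_1(u^j, \eps) \le \nu \| u^j \|_1 \quad \forall j \in \{ 1, \ldots, r \}.
\end{equation}
Then $\eps \ne 0$. Denote $S = \sum_j \| u^j \|_1$. We average over signs, as in the classical computation of the
Banach--Mazur distance between $\ell_1^r$ and $\ell_2^r$. Each vector $r^{-1/2} \sum_j \pm u^j$ has $\ell_1$ norm
$S / \sqrt{r}$, and the mixed terms of the quadratic form cancel in the average. So by \eqref{Sandwich}
\[
  \frac{S}{\sqrt{r b}} \le \frac{1}{2^r} \sum_{\pm} P_1 \Big( \frac{1}{\sqrt{r}} \sum_{j = 1}^r \pm u^j, \eps \Big)
  = \frac{1}{r} \sum_{j = 1}^r P_1(u^j, \eps) \le \frac{\nu S}{r}.
\]
Thus $b \nu^2 \ge r$. If such vectors exist for every $\nu > 1 / \sqrt{a}$, then $b/a \ge r$. In view of
Lemma~\ref{Lemma_Coincidence}, this proves the first statement.

For the second statement we may assume that $r = \lceil m/k \rceil \ge 2$. Let $k = 1$. The function $e$ has constant
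sign on the connected set $\R^m \setminus \{ 0 \}$, and $e(0) = 0$. Hence it attains every sufficiently small value
$\eps$ of this sign on each of the $m$ coordinate axes, which gives \eqref{CommonEps} with $r = m$.

Let the term be convex. For the $i$th unit vector $\delta^i$ choose $\eps^i \in E$ with
$P_1(\delta^i, \eps^i) \le \nu$. Convexity and the equality $P_1(0, 0) = 0$ imply that
\begin{equation} \label{LinearRule}
  P_1 \Big( u, \sum_{i = 1}^m u_i \eps^i \Big) \le \nu \| u \|_1 \quad \forall u \in \R^m_+ \colon \| u \|_1 \le 1.
\end{equation}
In particular $0 \notin \co \{ \eps^1, \ldots, \eps^m \}$, and there is a linear functional $\ell$ with
$\ell(\eps^i) \ge 1$ for all $i$. The $m \ge (r - 1) k + 1$ points $z^i = \eps^i / \ell(\eps^i)$ lie in an affine space
of dimension $k - 1$. By Tverberg's theorem \cite{Tverberg}, the indices can be partitioned into sets
$I_1, \ldots, I_r$ so that some point $\eps$ is a convex combination $\sum_{i \in I_j} \alpha_i z^i$ for every $j$. By
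\eqref{LinearRule}, the vectors $u^j = \sum_{i \in I_j} \alpha_i \delta^i / \ell(\eps^i)$ satisfy \eqref{CommonEps}.

For the third statement we repeat coordinates, a device known from Tverberg-type theorems (cf.\ \cite{BFZ}). Take any
prime $r$ and put $n = \lceil r k / m \rceil$. Let $L \colon \R^{nm} \to \R^m$ add up the coordinates within $m$ groups
of size $n$. Apply Lemma~\ref{Lemma_Coincidence}, with $nm$ in place of $m$, to $e \circ L$, and take the images under
$L$. We obtain $u^1, \ldots, u^r \in \R^m_+$ with $\sum_j \| u^j \|_1 = 1$ and a common value $\eps = e(u^j) \ne 0$,
such that each index lies in at most $n$ of their supports. Define $u$ by $u_i = (r^{-1} \sum_j (u^j_i)^2)^{1/2}$. The
Cauchy--Schwarz inequality gives $\| u \|_1 \ge 1 / \sqrt{n r}$. Since $Q(\eps)$ is diagonal,
\[
  \frac{1}{\sqrt{n r b}} \le P_1(u, \eps) = \frac{1}{r} \sum_{j = 1}^r P_1(u^j, \eps) \le \frac{\nu}{r}.
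\]
Consequently $b/a \ge r/n$, and $r/n \to m/k$ as $r \to \infty$.
\end{proof}

\begin{corollary} \label{Crlr_Values}
Let $r = \lceil m/k \rceil$. Then $K_{\mathrm{conv}}(m, k) = r$ and $r/2 < K(m, k) \le r$. Moreover, $K(m, k) = r$ if
$r$ is a prime power or $k = 1$, and $K(m, k) = (1 + o(1)) m/k$ as $m/k \to \infty$.
\end{corollary}

\begin{proof}
Combine Example~\ref{Example_Blocks}, Lemma~\ref{Lemma_Automatic} and Theorem~\ref{Thrm_Lower}. The interval
$(r/2, r]$ contains a power of $2$, and by the prime number theorem the largest prime not exceeding $r$ is
$(1 - o(1)) r$.
\end{proof}

In particular, the ratio $m$ from \cite{DolgopolikII} is the best possible for a continuous square law with one
additional variable. A continuous square law with a ratio independent of $m$ requires a number of additional variables
proportional to $m$.

\begin{remark}
The quadratic dependence on $u$ is essential. If $\| \cdot \|_2$ in \eqref{HN} is replaced by a norm close to
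$\| \cdot \|_1$, the ratio is close to $1$. However, the square of a norm is twice differentiable at the origin only if
it is a quadratic form. So such a term is not twice differentiable at $u = 0$, even for $\eps > 0$.
\end{remark}

\section{A penalty term that improves on all convex ones}
\label{Sect_Construction}

We now show that the restriction to prime powers in Theorem~\ref{Thrm_Lower} cannot be removed. Denote
$S_m = \{ v \in \R^m_+ \mid \| v \|_1 = 1 \}$, and let $S_m^+$ consist of the points of $S_m$ with positive
coordinates. Put
\[
  \chi(u, p) = \sum_{i = 1}^m \frac{u_i^2}{p_i}, \quad u \in \R^m, \quad p \in (0, +\infty)^m,
\]
and $\chi(0, 0) = 0$. The function $\chi$ is jointly convex and positively homogeneous of degree one, and hence
subadditive. The inequality of arithmetic and geometric means gives
\begin{equation} \label{AMGM}
  \chi(u, p) + \lambda \| p \|_1 \ge 2 \sqrt{\lambda} \, \| u \|_1.
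\end{equation}

A continuous mapping of a simplicial complex is called an \textit{almost $r$-embedding} if the images of any $r$
pairwise disjoint faces have no common point. We use the following theorem of Avvakumov, Karasev and Skopenkov
\cite{AKS}. \textit{If $r \ge 2$ is not a prime power, then every finite $n$-dimensional complex admits an almost
$r$-embedding into $\R^d$ for $d \ge n + \lceil (n + 3)/r \rceil$.} We supplement it with a standard general position
argument.

\begin{lemma} \label{Lemma_GeneralPosition}
In the theorem just quoted, the almost $r$-embedding can be chosen so that each point of $\R^d$ has at most $r$
preimages.
\end{lemma}

\begin{proof}
Let $Z$ be the complex. By compactness, the almost $r$-embeddings form an open subset of the Banach space
$C(Z, \R^d)$, and this subset is nonempty. For $\delta > 0$ let $U_{\delta}$ be the set of mappings under which no
$r + 1$ points with mutual distances at least $\delta$ have the same image. This set is also open. By Baire's theorem,
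applied to the sets $U_{1/l}$, $l \in \mathbb{N}$, it is enough to check that $U_{\delta}$ is dense.

Any continuous mapping can be approximated by a mapping $g$ that is affine on the simplices of a subdivision of mesh
less than $\delta / 2$. Points with mutual distances at least $\delta$ lie in pairwise disjoint simplices
$\sigma_0, \ldots, \sigma_r$ of this subdivision. For one such tuple, the positions of the images of the vertices for
which $\bigcap_j g(\sigma_j) = \emptyset$ form an open set. To see that it is dense, translate the images of the
vertices of $\sigma_j$ by $t_j \in \R^d$, $1 \le j \le r$. After this a common point exists only if
\[
  (t_1, \ldots, t_r) \in \big\{ \big( g(x_0) - g(x_1), \ldots, g(x_0) - g(x_r) \big) \bigm| x_j \in \sigma_j \big\},
\]
and the set on the right is a polytope of dimension at most $(r + 1) n < r d$. There are finitely many tuples, so an
arbitrarily small perturbation of $g$ belongs to $U_{\delta}$.
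\end{proof}

The next lemma converts such a mapping into weights for the constraints. The weights attached to a single fibre are
the normalized maxima used by Shtarkov \cite{Shtarkov} in universal coding.

\begin{lemma} \label{Lemma_Weights}
Let $Z$ be a union of faces of $S_m$, and let $g \colon Z \to S_l$ be an almost $r$-embedding under which each point
has at most $r$ preimages. Then there is a continuous mapping $\omega_0 \colon S_l \to S_m^+$ such that
$\chi(v, \omega_0(g(v))) < r$ for all $v \in Z$.
\end{lemma}

\begin{proof}
Fix $z \in S_l$ and let $V = g^{-1}(z)$. Put $c_i = \max_{v \in V} v_i$, with $c_i = 0$ if $V$ is empty, and
$c = \sum_i c_i$. Then $c \le \sum_{v \in V} \| v \|_1 \le r$. The equality $c = r$ would mean that $V$ consists of $r$
vectors with pairwise disjoint supports, which is excluded. So $c + m \delta < r$ for some $\delta > 0$. The vector
$p^z \in S_m^+$ with coordinates $(c_i + \delta) / (c + m \delta)$ satisfies
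\[
  \chi(v, p^z) = (c + m \delta) \sum_{i = 1}^m \frac{v_i^2}{c_i + \delta} \le c + m \delta < r \quad \forall v \in V.
\]
Therefore the complement $U_z$ of the compact set $g(\{ v \in Z \mid \chi(v, p^z) \ge r \})$ is an open neighbourhood
of $z$ in $S_l$. Take a finite partition of unity $\{ \rho_z \}$ subordinate to the cover $\{ U_z \}$, and define
$\omega_0(y) = \sum_z \rho_z(y) p^z$. If $\rho_z(g(v)) > 0$, then $\chi(v, p^z) < r$. The claim now follows from the
convexity of $\chi(v, \cdot)$.
\end{proof}

\begin{theorem} \label{Thrm_Construction}
Suppose that $r \ge 2$ is not a prime power, and that for some integer $s \ge 3$
\[
  m \le r s - 1, \quad k \ge s + \Big\lceil \frac{s + 1}{r} \Big\rceil.
\]
Then there are rational functions $p_1, \ldots, p_m$, finite and positive on $\R^k_+ \setminus \{ 0 \}$, such that the
penalty term
\[
  P_{\lambda}(u, \eps) = \sum_{i = 1}^m \frac{u_i^2}{p_i(\eps)} + \lambda (\eps_1 + \ldots + \eps_k), \quad E = \R^k_+,
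\]
obeys a continuous square law with $b/a < r$.
\end{theorem}

\begin{proof}
Inequalities \eqref{Sandwich} and \eqref{Rule} are preserved under restriction to a coordinate subspace of $\R^m$, so
we may assume that $m = r s - 1$. Let $Z$ be the set of points of $S_m$ with at most $s - 1$ nonzero coordinates. It is
a complex of dimension $n = s - 2$, and $d = k - 2$ satisfies $d \ge n + \lceil (n + 3)/r \rceil$. Take the mapping
from Lemma~\ref{Lemma_GeneralPosition} and compose it with an injective affine mapping that sends its image into the
$d$-dimensional simplex $S_{k - 1}$. Call the result $g$, and let $\omega_0 \colon S_{k - 1} \to S_m^+$ be given by
Lemma~\ref{Lemma_Weights}. Extend $g$ and $\omega_0$ by positive homogeneity to continuous mappings on the cones over
their domains.

These weights serve only sparse vectors, so we split an arbitrary $v \in S_m$ into a sparse part and a flat part. This
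step is a quantitative counterpart of the constraint method of \cite{Gromov, BFZ}. Let $\theta$ be the $s$th largest
coordinate of $v$, and put
\[
  v''_i = \min \{ v_i, \theta \}, \quad v' = v - v'', \quad \tau = \| v'' \|_1.
\]
All these quantities are continuous in $v$. The vector $v'$ lies in the cone over $Z$, and $\| v' \|_1 = 1 - \tau$. At
least $s$ coordinates of $v''$ are equal to $\theta$. Hence $\tau \ge s \theta$, and
\begin{equation} \label{FlatPart}
  \| v'' \|_2^2 \le \theta \tau \le \tau^2 / s.
\end{equation}
Define continuous mappings $G \colon S_m \to S_k$ and $\omega \colon S_k \to S_m^+$ by
\[
  G(v) = \big( g(v'), \tau \big), \qquad \omega(y, t) = \omega_0(y) + \frac{t}{m} \mathbf{1},
\]
where $y \in \R^{k - 1}_+$ and $t \ge 0$. By subadditivity,
\[
  \chi \big( v, \omega(G(v)) \big) \le
  \chi \big( v', \omega_0(g(v')) \big) + \chi \Big( v'', \frac{\tau}{m} \mathbf{1} \Big).
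\]
The first summand is zero if $\tau = 1$, and is less than $r (1 - \tau)$ otherwise. The second one is zero if
$\tau = 0$, and otherwise is at most $m \tau / s < r \tau$ by \eqref{FlatPart}. Thus $\chi(v, \omega(G(v))) < r$ for
all $v \in S_m$.

Next we make the weights rational. The Bernstein polynomials
\[
  B_N(\eps) = \sum_{\alpha_1 + \ldots + \alpha_k = N} \omega \Big( \frac{\alpha}{N} \Big)
  \frac{N!}{\alpha_1! \cdots \alpha_k!} \, \eps_1^{\alpha_1} \cdots \eps_k^{\alpha_k}
\]
map $S_k$ into $S_m^+$ and converge to $\omega$ uniformly on $S_k$. The coordinates of $\omega$ are bounded away from
zero and $S_m$ is compact, so for a sufficiently large $N$
\[
  \kappa := \max_{v \in S_m} \chi \big( v, B_N(G(v)) \big) < r.
\]
Put $p(\eps) = B_N(\eps) / (\eps_1 + \ldots + \eps_k)^{N - 1}$. This mapping is positively homogeneous of degree one,
and $\| p(\eps) \|_1 = \eps_1 + \ldots + \eps_k$. By \eqref{AMGM}, $P_{\lambda}(u, \eps) \ge 2 \sqrt{\lambda} \| u \|_1$
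for all $u$ and $\eps$.

For $u \ne 0$ let $v = (|u_1|, \ldots, |u_m|) / \| u \|_1$, $t = \sqrt{\kappa / \lambda} \, \| u \|_1$ and
$e(u) = t G(v)$. With $e(0) = 0$ the mapping $e$ is continuous, and
\[
  P_{\lambda}(u, e(u)) = \frac{\| u \|_1^2}{t} \chi \big( v, B_N(G(v)) \big) + \lambda t
  \le 2 \sqrt{\kappa \lambda} \, \| u \|_1.
\]
By Lemma~\ref{Lemma_Pointwise}, the continuous square law holds with $a = 1 / (4 \kappa)$ and $b = 1/4$.
\end{proof}

\begin{corollary}
Let $r \ge 2$ be an integer. The equality $K(m, k) = r$ holds for all $m$ and $k$ with $\lceil m/k \rceil = r$ if and
only if $r$ is a prime power.
\end{corollary}

\begin{proof}
Sufficiency is contained in Corollary~\ref{Crlr_Values}. If $r$ is not a prime power, apply
Theorem~\ref{Thrm_Construction} with $s = 3r - 1$, $k = 3r + 2$ and $m = r s - 1 = (r - 1) k + 1$.
\end{proof}

\begin{example}
For $r = 6$ one obtains
\[
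  5 \le K(101, 20) < 6 = K_{\mathrm{conv}}(101, 20).
\]
More generally, a convex term with ratio less than $6$ needs at least $m/5$ additional variables, while
Theorem~\ref{Thrm_Construction} with $s = \lfloor m/6 \rfloor + 1$ achieves such a ratio with $7m/36 + O(1)$ variables.
\end{example}

\begin{remark}
Inequality constraints $c_i(x) \le 0$ are included by setting $h_i = \max \{ 0, c_i \}$. The terms in
Example~\ref{Example_Blocks} and Theorem~\ref{Thrm_Construction} involve only the squares $h_i^2$. So for continuously
differentiable data the resulting penalty functions are continuously differentiable at all points with $\eps \ne 0$.
\end{remark}

\section{More general penalty terms}
\label{Sect_General}

It remains to examine two possible ways around Theorem~\ref{Thrm_Lower}.

\subsection{Shifts and nonlinear transformations}

The functions studied in \cite{DolgopolikII} may also contain a shift $w$ and a nondecreasing function $\phi$, as in
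$\eps^{-1} \phi(\| u - \eps w \|_2^2) + \lambda \beta(\eps)$, and $\lambda$ may enter the first summand as well. For
each fixed $\lambda$ all these terms have the form
\begin{equation} \label{GeneralTerm}
  P(u, \eps) = \Psi \big( q_{\eps}(u), \eps \big) \quad \forall \eps \in E \setminus \{ 0 \},
\end{equation}
where $q_{\eps}$ is a nonnegative polynomial in $u$ of degree at most two, and
$\Psi(\cdot, \eps) \colon \R_+ \to [0, +\infty]$ is nondecreasing. We keep the conventions of
Definition~\ref{Def_Term} for $\eps = 0$. A bound of order $m/k$ persists for such terms, even locally.

\begin{theorem} \label{Thrm_Nonlinear}
Let $P$ have the form \eqref{GeneralTerm} with $E \subset \R^k$, and let $0 < \nu_1 \le \nu_2$. Suppose that
$P(u, \eps) \ge \nu_1 \| u \|_1$ in a neighbourhood of $(0, 0)$ in $\R^m \times E$. Suppose also that on a
neighbourhood of the origin in $\R^m$ there is a continuous mapping $e$ into $E$ such that $e(0) = 0$ and
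$P(u, e(u)) \le \nu_2 \| u \|_1$. Then $(\nu_2 / \nu_1)^2 \ge r - 1$ for every prime power
$r \le \lceil m / (k + 1) \rceil$.
\end{theorem}

\begin{proof}
For a small $\rho > 0$ apply Lemma~\ref{Lemma_Coincidence} to $u \mapsto (e(\rho u), \| u \|_1) \in \R^{k + 1}$, and
multiply the resulting vectors by $\rho$. This gives $u^1, \ldots, u^r$ with pairwise disjoint supports,
$\| u^j \|_1 = \rho / r$, and a common value $\eps = e(u^j)$. Here $\eps \ne 0$, since $P(u^j, \eps)$ is finite, and
$\eps \to 0$ as $\rho \to 0$.

Choose $\sigma \in \{ -1, 1 \}^r$ whose sum $c$ is $0$ or $1$. Put $\sigma' = \sigma - (c/r) \mathbf{1}$ and
\[
  \xi = \frac{1}{r} \mathbf{1} + \sqrt{1 - \frac{1}{r}} \, \frac{\sigma'}{\| \sigma' \|_2}.
\]
Then $\sum_j \xi_j = \sum_j \xi_j^2 = 1$, and
\[
  \sqrt{r} \ge \| \xi \|_1 \ge \langle \sigma, \xi \rangle =
  \frac{c}{r} + \sqrt{r - 1} \sqrt{1 - \frac{c^2}{r^2}} \ge \sqrt{r - 1}.
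\]
Let $\eta$ be a uniformly random permutation of the vector $\xi$. The means of $\eta_j$ and $\eta_j^2$ equal $1/r$, and
the mean of $\eta_i \eta_j$ is zero for $i \ne j$. Hence the mean of $q_{\eps}(\sum_j \eta_j u^j)$ equals
$r^{-1} \sum_j q_{\eps}(u^j)$. So for some permutation the vector $u = \sum_j \eta_j u^j$ satisfies
$q_{\eps}(u) \le \max_j q_{\eps}(u^j)$. Note that $\| u \|_1 = \| \xi \|_1 \rho / r \le \rho$. For small $\rho$ the
monotonicity of $\Psi$ now gives
\[
  \nu_1 \sqrt{r - 1} \, \frac{\rho}{r} \le P(u, \eps) \le \max_j P(u^j, \eps) \le \nu_2 \frac{\rho}{r},
\]
as required.
\end{proof}

\begin{remark}
Let $P_{\lambda}$ be a family of terms \eqref{GeneralTerm} that is nondecreasing in $\lambda$, with
$P_{\lambda}(0, \eps) > 0$ for $\lambda > 0$ and $\eps \ne 0$. The equivalence of the square law and \eqref{Sandwich}
remains valid for it: take $A = \{ 0, 1 \}$ in the proof of Lemma~\ref{Lemma_Pointwise}. Thus every continuous square
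law for such a family has $b/a \ge r - 1$, with $r$ as in Theorem~\ref{Thrm_Nonlinear}.
\end{remark}

\subsection{The square law without continuity}

We return to the terms of Definition~\ref{Def_Term}. Smoothness of $Q$ and $\beta$ cannot replace the continuous rule
in Theorem~\ref{Thrm_Lower}, because one variable can run rapidly through many systems of weights.

\begin{example}
Fix $\delta > 0$. For $v \in S_m$ and $t \in (0, 1)$ one has
$\chi(v, (1 - t) v + t \mathbf{1} / m) \le 1 / (1 - t)$. By compactness there are $p^1, \ldots, p^N \in S_m^+$ such
that $\min_j \chi(v, p^j) < 1 + \delta$ for all $v \in S_m$. Let $\omega \colon \R \to S_m^+$ be an infinitely
differentiable curve with period $\ln(1 + \delta)$ that passes through all these points. Put $E = \R_+$ and
\[
  P_{\lambda}(u, \eps) = \frac{1}{\eps} \chi \big( u, \omega(\ln \eps) \big) + \lambda \eps.
\]
By \eqref{AMGM}, $P_{\lambda}(u, \eps) \ge 2 \sqrt{\lambda} \| u \|_1$. For $u \ne 0$ and
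$t = \| u \|_1 / \sqrt{\lambda}$, the interval $[t, (1 + \delta) t]$ contains a point $\eps$ with
$\chi(u, \omega(\ln \eps)) \le (1 + \delta) \| u \|_1^2$. At this point
$P_{\lambda}(u, \eps) \le 2 (1 + \delta) \sqrt{\lambda} \| u \|_1$. Hence the square law holds with
$b/a = (1 + \delta)^2$, although $k = 1$.
\end{example}

The last theorem shows that, for fixed $k$, a rational term with bounded ratio must have degree exponential in $m$. Its
proof uses two known facts.
\begin{itemize}
\item Any $L$ real polynomials of degree at most $n \ge 1$ in $k$ variables realize at most $(C L n)^k$ sign vectors in
$\{ -, 0, + \}^L$, where $C$ is an absolute constant \cite{Warren, PollackRoy}.

\item If $B$ is positive semidefinite and $\langle B y, y \rangle \le \| y \|_{\infty}^2$ for all $y \in \R^m$, then
$B \preceq (\pi / 2) \diag(\mu)$ for some $\mu \in S_m$ (the little Grothendieck theorem, see
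\cite[Section~5]{Pisier}).
\end{itemize}

\begin{theorem}
Let a penalty term with $k$ additional variables obey the square law with constants $a$ and $b$. Suppose that it is
rational of degree $D \ge 1$, in the sense that $\beta(\eps) Q(\eps) = M(\eps) / q(\eps)$ on $E \setminus \{ 0 \}$,
where $q$ and the entries of $M$ are polynomials of degree at most $D$, and $q$ does not vanish on this set. Then
\[
  \frac{b}{a} \ge \frac{c \, m}{k \log(2 m D)},
\]
where $c > 0$ is an absolute constant.
\end{theorem}

\begin{proof}
Denote $\kappa = b/a$ and $N(\eps) = 4 b \beta(\eps) Q(\eps)$. By \eqref{Discriminant} this matrix is positive
definite, and its inverse $B(\eps)$ satisfies
\[
  \langle B(\eps) y, y \rangle =
  \max \big\{ \langle y, u \rangle^2 \bigm| \langle N(\eps) u, u \rangle \le 1 \big\} \le \| y \|_{\infty}^2.
\]
In particular, the entries of $B(\eps)$ lie in $[-1, 1]$. By Cramer's rule they have the form $R_{ij} / \det M$, where
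$R_{ij}$ and $\det M$ are polynomials of degree at most $m D$. Divide $E \setminus \{ 0 \}$ into classes according to
the signs of $\det M$ and of the polynomials $R_{ij} - l m^{-2} \det M$ for all integers $|l| \le m^2$. There are at
most $4 m^4$ polynomials, and hence at most $(4 C m^5 D)^k$ classes.

Within one class each entry of $B(\eps)$ varies by at most $m^{-2}$, so $B(\eps)$ varies by at most $1/m$ in the
operator norm. Apply the little Grothendieck theorem at one point of the class, and put
$p = (\pi / 2) \mu + \mathbf{1} / m$. Then $\| p \|_1 < 3$, and on the whole class $B(\eps) \preceq \diag(p)$. Passing
to inverses, we get $\langle N(\eps) u, u \rangle \ge \chi(u, p)$ for all $u$. On the other hand,
$\langle N(\eps) u, u \rangle \le b P_1(u, \eps)^2$. So by \eqref{Sandwich}, for every $u \ne 0$ there is a class whose
vector $p$ satisfies
\begin{equation} \label{Served}
  \chi(u, p) \le 2 \kappa \| u \|_1^2.
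\end{equation}

Let $s = \lfloor m / (192 \kappa) \rfloor$, and suppose that $s \ge 1$. Let $u$ be the indicator vector of a uniformly
random set $I$ of $2s$ indices, and fix a class. Inequality \eqref{Served} reads
$\sum_{i \in I} 1 / p_i \le 8 \kappa s^2$. It implies that at least $s$ elements of $I$ belong to the set
$J = \{ i \mid p_i \ge 1 / (8 \kappa s) \}$. Since $|J| \le 24 \kappa s$, the probability of this event is at most
\[
  \binom{2s}{s} \Big( \frac{|J|}{m} \Big)^s \le \Big( \frac{96 \kappa s}{m} \Big)^s \le 2^{-s}.
\]
Consequently there are at least $2^s$ classes, which is also true for $s = 0$. Therefore
\[
  \frac{m}{192 \kappa} \le s + 1 \le 1 + k \log_2(4 C m^5 D),
\]
and the theorem follows.
\end{proof}

\end{document}
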